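# Optimal Convergence Rates of Decoupled EM Algorithms for Regression with Dense Designs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The asymptotic speed of an EM algorithm is governed by the Fisher information of its complete data. We minimize this information over all complete data sets, with deterministic or stochastic mapping to the observations, whose likelihood is a product of continuously differentiable functions of the $p$ individual parameters. The models are regressions with dense designs: at least $p$ rows of unit length, entries $O(p^{-1/2})$, and bounded spectral norm. Information is measured per parameter and averaged over a standard Gaussian parameter vector. We prove that the minimum stays bounded as $p\to\infty$ if and only if each observation can be generated from a Gaussian measurement of its linear predictor. For Hadamard designs the minimum is asymptotic to $1$ for probit regression, to $\ln p/(2\pi^2)$ for logistic regression, and to $\pi^2p/\ln^2p$ for log-linear Poisson and complementary log-log regression. For Huber regression it is $p^{2/3+o(1)}$. The same orders hold for every dense design. Consequently, for logistic and Huber regression with Hadamard designs, quadratic majorization has a better large-sample convergence rate than every such EM algorithm, by a mean factor that grows without bound.

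## I. INTRODUCTION

The designer of an expectation-maximization (EM) algorithm [5] faces two competing demands. The complete data should carry little Fisher information, since excess information slows convergence. They should also make the M step easy. With many parameters, this usually means that the M step should *decouple* into scalar problems, a property that survives coordinatewise penalties and constraints. Hero and Fessler [11] allowed the observations to be the output of any parameter-independent noisy channel applied to the complete data, and showed that the usual rate formula remains valid. This leaves open how fast a decoupled EM algorithm can be when every channel is allowed.

Earlier work compares particular constructions. Fessler, Clinthorne and Rogers [8] compare complete data sets for emission tomography. Meng and van Dyk [15] optimize within families indexed by a working parameter. Gaussian complete data decouple the linear Gaussian model [7, 10, 11], and Gaussian latent representations are available for probit [1] and logistic [17] regression. The slowness of known choices motivated sequential updating [9]. Another response is to replace complete data by majorization [2, 6, 13]. Meng [14] asked whether majorization is really more general than EM, and particular algorithms of the two types have been compared [23]. To our knowledge, no published result determines the optimum over all decoupled complete data sets for the non-Gaussian models below.

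We determine it for regression with dense designs. Theorem 1 is a converse to the Gaussian construction of [11]: if that construction cannot keep the information per parameter bounded, then no decoupled construction can. We then find how fast the information must grow. For Hadamard designs, the least information per parameter, averaged over $\theta\sim N(0,I)$, is as follows.

| Model | Least decoupled information |
|---|---|
| Probit | $1+o(1)$ |
| Logistic | $(1+o(1))\,\ln p/(2\pi^2)$ |
| Huber | $p^{2/3+o(1)}$ |
| Log-linear Poisson, complementary log-log | $(1+o(1))\,\pi^2p/\ln^2p$ |

In each case the corresponding information in the observations is a constant. The three standard links for binary regression therefore have three different orders of EM complexity.

The lower bounds use the fact that decoupled complete data make the parameters conditionally independent, as in Wyner's common information [21]. We exhibit a nonnegative statistic that is small under the model but cannot be small under a product law of low Fisher information. This resembles the corruption method of communication complexity [18]. For logistic and Huber regression the statistic is a Riesz product over rows chosen by theorems of Talagrand [19] and of Bourgain and Tzafriri [4]. The upper bounds use exact Gaussian mixtures obtained by telescoping lower approximations, a device familiar from Bernoulli factories [16].

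## II. DECOUPLED COMPLETE DATA

Let $\theta\in\mathbb R^p$, let $G$ be an $m\times p$ matrix with rows $g_d$, and put $s=G\theta$. Given $\theta$, the real observations $Y_1,\dots,Y_m$ are independent with $Y_d\sim P(\cdot\mid s_d)$. The kernel $P$ is fixed and weakly continuous in its argument. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\phi_v$ for the $N(0,v)$ density.

**Definition 1** *Fix $\mu,M\ge1$. The design $G$ is dense if*
$$m\ge p,\qquad |g_d|=1,\qquad g_{db}^2\le\mu/p,\qquad \|G\|\le M .$$
*It is a Hadamard design if it is square and orthogonal with entries $\pm p^{-1/2}$, in which case $\mu=M=1$.*

A dense design has $m\le M^2p$. Examples include the orthonormal cosine transform and, with high probability, normalized random sign matrices with $p\le m=O(p)$. All limits below are taken as $p\to\infty$ with $\mu$ and $M$ fixed.

**Definition 2** *A complete data set is a random variable $X$ with jointly measurable densities $f(x;\theta)$, together with a $\theta$-independent channel that carries the law of $X$ to the law of $Y$. It is decoupled if*
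$$f(x;\theta)=\prod_{b=1}^pf_b(x;\theta_b),$$
*where each $f_b(x;\cdot)$ is nonnegative and continuously differentiable.*

The factors need not belong to any parametric family, and $X$ need not have independent components. Appending $Y$ to $X$ changes the dominating measure but not $f$. We therefore assume that $Y$ is a function of $X$.

Let $F_X(\theta)=E_\theta[\nabla\ln f\,\nabla\ln f^T]$, and let $F_Y(\theta)$ be the Fisher information of $Y$ when it exists. Define
$$\rho_X(\theta)=1-\min_{v\ne0}\frac{v^TF_Y(\theta)v}{v^TF_X(\theta)v},\tag{1}$$
with $\rho_X=1$ if $F_X$ is infinite. Under the usual regularity conditions, (1) is the limiting root convergence factor of EM when the pair $(X,Y)$ is independently replicated [5], [11, Thm. 2].

From now on $\theta\sim N(0,I)$, and an expectation without a subscript includes the average over $\theta$. We study
$$\mathcal I(G)=\inf_X\frac1pE\operatorname{tr}F_X(\theta),\qquad \mathcal I^+(G)=\inf_XE\|F_X(\theta)\|,$$
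where both infima are over decoupled complete data sets. Clearly $\mathcal I\le\mathcal I^+$. In proving lower bounds we may assume $E\operatorname{tr}F_X<\infty$.

**Lemma 1** *Let $X$ be decoupled.*

1. *Suppose $E\operatorname{tr}F_X<\infty$. Given $X$, the $\theta_b$ are independent. If $J_b=J_b(X)$ is the location Fisher information of the conditional density of $\theta_b$, and $\bar J=p^{-1}\sum_bJ_b$, then*
$$E\bar J=1+p^{-1}E\operatorname{tr}F_X .\tag{2}$$
2. *If $F_X$ is locally integrable, then it is diagonal for almost every $\theta$.*

Proof of Lemma 1:

The conditional density is proportional to $\prod_bf_b(X;\theta_b)\phi_1(\theta_b)$. Hence $EJ_b=E(\partial_b\ln f-\theta_b)^2$. Gaussian integration by parts gives $E[\theta_b\,\partial_b\ln f]=E[\theta_b^2-1]=0$, which proves (2).

For $b\ne c$ we have $\partial_b\partial_cf=\partial_bf\,\partial_cf/f$ where $f>0$. Elsewhere $\partial_b\partial_cf=0$, because a nonnegative factor has zero derivative at its zeros. For a smooth compactly supported $\psi$, Fubini's theorem now gives
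$$\int\psi\,[F_X]_{bc}\,d\theta=\iint f\,\partial_b\partial_c\psi\,dx\,d\theta=\int\partial_b\partial_c\psi\,d\theta=0.\qquad\square$$

All our upper bounds use the Gaussian decoupling of [7, 10, 11], with a precision that may be random.

**Lemma 2** *Suppose that, for $\theta$ in an open set, a complete data set has density*
$$c(x)\exp\Big(\ell(x)^T\theta-\tfrac12\sum_d\Lambda_d(x)s_d^2\Big),\qquad\Lambda_d\ge0 .$$
*Then it can be enlarged to a decoupled complete data set with $\|F_X(\theta)\|\le M^2E_\theta\max_d\Lambda_d$.*

Proof of Lemma 2:

Put $\Lambda=M^2\max_d\Lambda_d$ and $A=\Lambda I-G^T\operatorname{diag}(\Lambda_d)G\ge0$. Append a vector with conditional law $N(A^{1/2}\theta,I)$. The new log-likelihood is affine in $\theta$ except for the term $-\Lambda|\theta|^2/2$, so it is decoupled.

Let $U$ be its score at $\theta$. For small $v$, the likelihood ratios $\exp(\pm v^TU-\Lambda|v|^2/2)$ have mean at most one. Averaging the two and using $\cosh x\ge1+x^2/2$ gives
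$$E_\theta\big[(v^TU)^2e^{-\Lambda|v|^2/2}\big]\le2E_\theta\big[1-e^{-\Lambda|v|^2/2}\big]\le|v|^2E_\theta\Lambda .$$
Divide by $|v|^2$ and let $v\to0$ along a ray. $\square$

We also need a law of large numbers. Gebelein's inequality says that functions of two jointly Gaussian variables are no more correlated, in absolute value, than the variables themselves. Each $s_d$ is $N(0,1)$. Thus for measurable $\chi$ with $|\chi|\le1$,
$$E\Big|\frac1m\sum_d\chi(s_d,Y_d)-E\chi(s_1,Y_1)\Big|^2\le\frac1{m^2}\sum_{d,e}|g_d^Tg_e|\le\frac M{\sqrt m}.\tag{3}$$

## III. GENERAL BOUNDS

### III.a: The Gaussian Channel Criterion

Let $\lambda_*\in[0,\infty]$ be the infimum of those $\lambda>0$ for which a single channel carries $N(u,1/\lambda)$ to $P(\cdot\mid u)$ for every $u\in\mathbb R$.

**Theorem 1** *For every sequence of dense designs,*
$$\liminf\ \mu\,(\mathcal I(G)+1)\ge\lambda_*+1,\qquad \mathcal I^+(G)\le M^2\lambda_* .$$
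*Thus $\mathcal I(G)$ is bounded if $\lambda_*<\infty$ and tends to infinity otherwise. For Hadamard designs, both $\mathcal I(G)$ and $\mathcal I^+(G)$ tend to $\lambda_*$.*

Proof of Theorem 1:

For the upper bound, apply Lemma 2 to independent variables $N(s_d,1/\lambda)$.

For the lower bound, suppose that along a subsequence there are decoupled complete data sets with $\mu E\bar J\le K<\infty$. By (2), it suffices to prove $\lambda_*+1\le K$. Fix $0<\sigma^2<1/K$, noting that $K\ge1$. The event $A=\{\mu\bar J\le\sigma^{-2}\}$ has probability at least $1-\sigma^2K>0$.

Let $\bar s_d$ and $v_d$ be the mean and variance of $s_d$ given $X$. On $A$, the Cramér–Rao and Jensen inequalities give
$$v_d\ge\sum_b\frac{g_{db}^2}{J_b}\ge\Big(\sum_bg_{db}^2J_b\Big)^{-1}\ge\sigma^2 .$$
Replace the conditionally independent $\theta_b$, one at a time, by Gaussian variables with the same conditional means and variances. Their conditional third absolute moments have bounded expectation. Taylor's formula therefore gives
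$$E\Big|E[e^{its_d}\mid X]-e^{it\bar s_d-t^2v_d/2}\Big|\le C|t|^3\sum_b|g_{db}|^3\le C|t|^3\sqrt{\mu/p}.\tag{4}$$

Condition on $A$. Take an independent uniform index $D$ and an independent standard normal $Z'$, and put $\xi_p=\bar s_D+(v_D-\sigma^2)^{1/2}Z'$. Since $\Pr(A)$ is bounded away from zero, (3) and (4) imply
$$e^{-\sigma^2t^2/2}\,E\big[e^{it\xi_p+it'Y_D}\mid A\big]\longrightarrow Ee^{its_1+it'Y_1}\qquad\text{for all }t,t'.$$
By Lévy's continuity theorem, $(s_1,Y_1)$ can be realized as $(\xi+\sigma Z,Y_1)$, with $Z$ standard normal and independent of $(\xi,Y_1)$. Setting $t'=0$ shows that $\xi\sim N(0,1-\sigma^2)$.

It follows that $s_1\to\xi\to Y_1$ is a Markov chain. Given $s_1=u$, the variable $\xi/(1-\sigma^2)$ has law $N(u,\sigma^2/(1-\sigma^2))$. The conditional law of $Y_1$ given $\xi$ is therefore a channel of the required kind with $\lambda=\sigma^{-2}-1$. This holds for almost every $u$, and then for every $u$ by weak continuity. Let $\sigma^2\uparrow1/K$. $\square$

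### III.b: A Riesz Product Bound

The next theorem gives a quantitative bound. A product law with small Fisher information makes the phases $ts_d$ nearly jointly uniform over many rows, so it cannot reproduce even a small bias in those phases.

**Theorem 2** *Fix $\epsilon\in(0,1/2)$. For large $p$, every dense design has a set $S$ of $k=\lceil p^{1-\epsilon}\rceil$ rows, satisfying $\|G_SG_S^T-I\|\le1/400$, with the following property. For every decoupled $X$ with $E\operatorname{tr}F_X<\infty$, every $t>0$, and all measurable phases $\alpha_d(Y)$,*
$$\Pr\Big(\bar J\le\frac{t^2}{2(1+\epsilon)\mu\ln p}\Big)\le2ER,\qquad R=\prod_{d\in S}\big[1-\cos(ts_d+\alpha_d(Y))\big].\tag{5}$$

Proof of Theorem 2:

Let $\gamma>2$ and $K$ be the constants of Lemma 4 (Appendix B). Choose $0<\eta\le1/400$ with $(1+\eta)(1+\eta K)^2<1+\epsilon$, and let $S$ be the set supplied by that lemma. Call the threshold in (5) $\lambda$, and condition on a value of $X$ with $\bar J\le\lambda$. Since $R\ge0$, it suffices to prove $E[R\mid X]\ge1/2$.

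For $z\in\mathbb R^S$ put
$$\xi=G_S^Tz,\qquad J_b'=J_b+\eta\lambda,\qquad H(z)=\sum_b\xi_b^2/J'_b .$$
By Cauchy–Schwarz, $H(z)\ge\|\xi\|_1^2/(p(1+\eta)\lambda)$. Lemma 4 then gives, for each $d\in S$,
$$H(z)\ge\frac{|z|^2}{K^2(1+\eta)\lambda},\qquad H(z)\ge\frac{z_d^2}{\mu(1+\eta)(1+\eta K)^2\lambda}.\tag{6}$$

Now let $z\in\{-1,0,1\}^S$. Conditional independence and Lemma 3 (Appendix A) give
$$\big|E[e^{it\xi^T\theta}\mid X]\big|\le\prod_b(1+t^2\xi_b^2/J_b')^{-1/2}.$$
On coordinates with $|\xi_b|\le1/\ln p$ we have $t^2\xi_b^2/J'_b=O(1/\ln p)$. The other coordinates satisfy
$$\sum_{|\xi_b|>1/\ln p}\xi_b^2\le(\ln p)^{\gamma-2}\|\xi\|_\gamma^\gamma\le K^\gamma(\ln p)^{\gamma-2}(k/p)^{\gamma/2-1}|z|^2=o(|z|^2).$$
Since $J_b'\ge\eta\lambda$, the first inequality in (6) shows that they contribute only $o(H(z))$ to $H(z)$. Hence, uniformly in $z$ and $t$,
$$\big|E[e^{it\xi^T\theta}\mid X]\big|\le e^{-aH(z)},\qquad a=(1-o(1))\,t^2/2 .\tag{7}$$

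Number the elements of $S$ from $1$ to $k$ and complete squares:
$$H(z)=\sum_{d=1}^kD_d\,\big(z_d+l_d(z_1,\dots,z_{d-1})\big)^2,$$
with each $l_d$ linear. Each $D_d$ is a value of $H$ at a vector with $z_d=1$. The second inequality in (6) therefore gives $aD_d\ge\ln p$ for large $p$.

By Poisson summation, $\sum_{n\in\mathbb Z}e^{-c(n+x)^2}$ is largest at $x=0$. Summing over $z_k,\dots,z_1$ in that order yields
$$\sum_{z\in\mathbb Z^S}e^{-aH(z)}\le(1+3/p)^k=1+o(1).\tag{8}$$
Finally, $R$ is a linear combination of the functions $e^{itz^TG_S\theta}$ with $z\in\{-1,0,1\}^S$. The coefficients are functions of $X$ of modulus at most one, and the coefficient at $z=0$ is one. By (7) and (8), $E[R\mid X]\ge1-o(1)$. $\square$

## IV. APPLICATIONS

### IV.a. Probit Regression and Additive Noise

In the probit model, $\Pr(Y_d=1\mid s_d)=\Phi(s_d)$. Thresholding $N(u,1)$ shows that $\lambda_*\le1$. Conversely, if $\Phi=\phi_{1/\lambda}*k$ with $0\le k\le1$, then analytic continuation gives $|\Phi(iy)|\le e^{\lambda y^2/2}$. Since $|\Phi(iy)|\ge(2\pi)^{-1/2}\int_0^ye^{u^2/2}du$ for $y>0$, this forces $\lambda\ge1$.

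Next let $Y_d=s_d+W_d$ with i.i.d. noise, and suppose that a channel produces $Y$ from $V\sim N(u,1/\lambda)$. The bounded functions
$$v\mapsto E[e^{itY}\mid V=v]\qquad\text{and}\qquad v\mapsto e^{itv+t^2/(2\lambda)}Ee^{itW}$$
have the same convolution with $\phi_{1/\lambda}$, so they agree almost everywhere. Thus $Y-V$ is independent of $V$, and $N(0,1/\lambda)$ is a convolution factor of $W$. The converse is immediate. (This is a special case of Boll's theorem; see [20].) Theorem 1 now applies.

**Corollary 1** *For Hadamard designs, $\mathcal I(G)$ and $\mathcal I^+(G)$ tend to $1$ in the probit model. With additive noise they tend to $1/\sigma_*^2$, where $\sigma_*^2$ is the supremum of the variances of the Gaussian convolution factors of the noise.*

### IV.b. Logistic Regression

Here $Y_d=\pm1$ and $P(y\mid u)=\frac12e^{yu/2}h(u)$, where $h(u)=\operatorname{sech}(u/2)$.

*Lower bound.* In Theorem 2 take $t=(1-2\epsilon)\pi^{-1}\ln p$ and $R=\prod_{d\in S}(1-Y_d\sin ts_d)$. Put $\sigma^2=399/400$. We may write $G_S\theta=s'+\sigma Z$, where $Z$ is standard Gaussian and $s'$ is an independent centered Gaussian vector with covariance at most $I/200$. Since $E[Y_d\mid s_d]=\tanh(s_d/2)$,
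$$ER=E\prod_{d\in S}\big(1-B(s'_d)\big),\qquad B(u)=\operatorname{Im}\int\phi_{\sigma^2}(x-u)\tanh(x/2)\,e^{itx}\,dx .$$
Move the contour to $\operatorname{Im}x=2\pi$. The only pole crossed is $i\pi$, where $\tanh(x/2)$ has residue $2$. Uniformly in $u$,
$$B(u)=\beta\Big[e^{-u^2/(2\sigma^2)}\cos(\pi u/\sigma^2)+O(e^{-\pi t})\Big],\qquad\beta=4\pi\phi_{\sigma^2}(i\pi)\,e^{-\pi t}>0 .$$
For large $p$ this gives $B(u)\ge\beta(\frac12-21u^2)$. Therefore
$$ER\le e^{-\beta k/2}\,Ee^{21\beta|s'|^2}\le e^{-\beta k/2}(1-0.21\beta)^{-k/2}\le e^{-\beta k/4}.$$
As $\beta k$ is of order $p^\epsilon$, we have $ER\to0$. By (2) and (5),
$$\mathcal I(G)+1\ge(1-o(1))\frac{(1-2\epsilon)^2}{1+\epsilon}\cdot\frac{\ln p}{2\pi^2\mu}.$$

*Upper bound.* Fix $0<a<\pi$ and apply Lemma 5 (Appendix C) with $\tau=(1+\epsilon)a^{-1}\ln p$. For row $d$ take complete data $(y,j,z)$ with density
$$\tfrac12e^{ys_d/2}\,k_j(z)\,\phi_{1/\lambda_j}(z-s_d),$$
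independently across rows. This has the form required by Lemma 2, with $\Lambda_d=\lambda_j$. A level $j\ge1$ has probability at most $2e^{-a(\tau+j-1)}$. For every $\theta$, then,
$$E_\theta\max_d\Lambda_d\le\frac\tau{2a}+2m\sum_{j\ge1}(\tau+j)^2e^{-a(\tau+j-1)}=\frac{(1+\epsilon)\ln p}{2a^2}+o(1).$$
Letting $\epsilon\downarrow0$ and $a\uparrow\pi$ in the two bounds proves:

**Theorem 3** *For logistic regression with a dense design,*
$$(1-o(1))\frac{\ln p}{2\pi^2\mu}\le\mathcal I(G)\le\mathcal I^+(G)\le(1+o(1))\frac{M^2\ln p}{2\pi^2}.$$

Lemma 2 also applies to the Pólya–Gamma variables of [17]. Their tail exponent $\pi^2/2$ gives an upper bound four times as large.

### IV.c. Huber Regression

Let $Y_d=s_d+W_d$, where the noise has Huber's density [12] with a fixed threshold $\kappa>0$:
$$q(w)\propto\begin{cases}e^{-w^2/2},&|w|\le\kappa,\\ e^{\kappa^2/2-\kappa|w|},&|w|>\kappa.\end{cases}$$

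*Lower bound.* The functions $q$ and $q'$ are continuous, while $q''$ jumps by $\pm q(\kappa)$ at $\pm\kappa$. Three integrations by parts give
$$|E\cos tW_1|=2q(\kappa)|\sin\kappa t|\,t^{-3}+o(t^{-3}).$$
Choose $t=p^{(1-2\epsilon)/3}+O(1)$ with $|\sin\kappa t|=1$. In Theorem 2 take $\alpha_d=-tY_d$, adding $\pi$ if $E\cos tW_1<0$. Then $ER=(1-|E\cos tW_1|)^k\to0$. Hence $\mathcal I(G)$ is at least a constant multiple of $p^{2(1-2\epsilon)/3}/\ln p$.

*Upper bound.* By Lemma 6, $q=\sum_{j\ge j_0}\phi_{4^{-j}}*k_j$ with $k_j\ge0$ and $\int k_j\le C8^{-j}$. Take complete data $(y,j,z)$ with density $k_j(z)\phi_{4^{-j}}(y-s_d-z)$ in row $d$. Lemma 2 applies with $\Lambda_d=4^j$, and
$$E_\theta\max_d\Lambda_d\le\sum_{j\ge j_0}4^j\min(1,Cm8^{-j})=O(p^{2/3}).$$
Since $\epsilon$ is arbitrary, the exponents match.

**Theorem 4** *For Huber regression with a dense design,*
$$p^{2/3-o(1)}\le\mathcal I(G)\le\mathcal I^+(G)=O(p^{2/3}).$$

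### IV.d. Log-Linear Poisson and Complementary Log-Log Regression

Let $Y_d$ be Poisson with mean $e^{s_d}$. The complementary log-log model records only $\min(Y_d,1)$. Complete data for the first model are also complete data for the second. It therefore suffices to prove a lower bound that uses only the events $\{Y_d=0\}$, and an upper bound for the Poisson model.

*Lower bound.* Fix $\eta\in(0,1)$, take $\delta$ from Lemma 3, and put $r_b=(\pi-\eta)/\sqrt{J_b+1}$. That lemma provides a point $c_b(X)$, within $r_b$ of the conditional median of $\theta_b$, such that
$$\Pr(\theta_b\ge c_b+r_b\mid X)\ge\delta,\qquad\Pr(\theta_b\le c_b-r_b\mid X)\ge\delta .$$
The square of the median is at most $2E[\theta_b^2\mid X]$, so $E|c|^2=O(p)$. By Jensen's inequality,
$$\sum_b|g_{db}|r_b\ge\sqrt{p/\mu}\,\sum_bg_{db}^2r_b\ge r:=\frac{(\pi-\eta)\sqrt p}{\mu\sqrt{\bar J+1}} .$$
For each $b$, choose the tail indicated by the sign of $g_{db}$. Conditional independence gives
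$$\Pr(s_d\ge g_d^Tc+r\mid X)\ge\delta^p\qquad\text{for every }d.\tag{9}$$

Let $A$ be the event that some $d$ has $Y_d=0$ and $g_d^Tc\ge-\sqrt{\ln p}$. By (3), the fraction of rows with $Y_d=0$ tends in probability to a positive constant. At most $M^2|c|^2/\ln p$ rows have $g_d^Tc<-\sqrt{\ln p}$. Hence $\Pr(A)\to1$, uniformly over complete data sets.

Let $A'$ be the event that some $d$ has $Y_d=0$ and $s_d\ge(1+\eta)\ln p$. The observation model gives $\Pr(A')\le m\exp(-p^{1+\eta})$. On $A\cap\{r\ge(1+2\eta)\ln p\}$, however, (9) gives $\Pr(A'\mid X)\ge\delta^p$ for large $p$. Thus
$$\Pr\big(r\ge(1+2\eta)\ln p\big)\le\Pr(A^c)+\delta^{-p}m\exp(-p^{1+\eta})\longrightarrow0 .$$
By (2), it follows that
$$\mathcal I(G)+2\ge(1-o(1))\frac{(\pi-\eta)^2\,p}{\mu^2(1+2\eta)^2\ln^2p}.$$

*Upper bound.* Fix $\epsilon\in(0,1)$, and put $\tau=(1-\epsilon)\ln p$ and $w=\tau/\sqrt p$. First round each $\theta_b$ independently to a point $U_b\in w\mathbb Z$, using
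$$\Pr(U_b=u\mid\theta)=\cos^2\frac{\pi(\theta_b-u)}{2w},\qquad|\theta_b-u|<w .$$
Extended by zero, these probabilities are continuously differentiable and sum to one. Off the grid, $U$ has Fisher information $(\pi/w)^2I$.

Put $B_d=\exp(g_d^TU+\tau+1)$ and $x_d=s_d-\ln B_d$. Since $|\theta-U|<\tau$, we have $x_d<-1$. Independently across rows, draw $N_d\sim\text{Poisson}(B_d)$ candidates. Each candidate is counted with probability $e^{x_d}$. Otherwise it produces a pair $(j,z)$, according to the subprobability density $k_j(z)\phi_{1/\lambda_j}(z-x_d)$ of Lemma 7. The numbers counted are independent Poisson variables with means $e^{s_d}$, as required.

Given $U$, this experiment has the form in Lemma 2, where $\Lambda_d$ is the sum of the precisions $\lambda_j$ in row $d$. Apply that lemma conditionally on $U$. The resulting complete data set is decoupled. Its score is the sum of the rounding score and the conditional score, so Minkowski's inequality gives
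$$\big(E\|F_X\|\big)^{1/2}\le\pi/w+M\big(E\max_d\Lambda_d\big)^{1/2}.\tag{10}$$

Under $\theta\sim N(0,I)$, the differences $U_b-\theta_b$ are independent, symmetric and bounded by $w$. Cauchy–Schwarz and Hoeffding's lemma give $Ee^{ng_d^TU}\le e^{n^2(1+w^2)}$. Hence $EN_d^n\le C_ne^{n\tau}$ for each positive integer $n$. The precision of a candidate has uniformly bounded moments of every order, so also $E\Lambda_d^n\le C_n'e^{n\tau}$. Taking $n>1/\epsilon$,
$$E\max_d\Lambda_d\le(mC_n')^{1/n}e^\tau=o(p/\ln^2p).$$
The first term in (10) therefore dominates, and its square is $\pi^2p/((1-\epsilon)\ln p)^2$. Let $\eta$ and $\epsilon$ tend to zero.

**Theorem 5** *For log-linear Poisson or complementary log-log regression with a dense design,*
$$(1-o(1))\frac{\pi^2p}{\mu^2\ln^2p}\le\mathcal I(G)\le\mathcal I^+(G)\le(1+o(1))\frac{\pi^2p}{\ln^2p}.$$

### IV.e. Convergence Rates and Majorization

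Let $G$ be a Hadamard design, and consider the probit model or a model of Sections IV.b–IV.d. Then $F_Y=G^T\operatorname{diag}(\iota(s_d))G$, where the information $\iota$ of one observation is positive and continuous. Gradient ascent with step $1/c$, for $c\ge\|F_Y\|$, has large-sample root convergence factor $1-\lambda_{\min}(F_Y)/c$. The EM algorithm based on $X$ therefore has the equivalent inverse step
$$c_X(\theta)=\frac{\lambda_{\min}(F_Y(\theta))}{1-\rho_X(\theta)}.$$

By (1), $c_X\le\|F_X\|$. If $Ec_X<\infty$, then $F_X\le c_XF_Y/\lambda_{\min}(F_Y)$ is locally integrable, and so is diagonal almost everywhere by Lemma 1. In (1), take $v$ to be the row $g_d$ that minimizes $\iota(s_d)$. This gives $c_X\ge g_d^TF_Xg_d=p^{-1}\operatorname{tr}F_X$.

The logistic and Huber log-likelihoods have curvature at most $1/4$ and $1$, respectively. Quadratic majorization [2] thus has a decoupled M step, and is gradient ascent with $c=1/4$ or $c=1$. The ratio of the relaxation time $(1-\rho)^{-1}$ of EM to that of majorization is $c_X/c$.

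**Corollary 2** *For these models with Hadamard designs,*
$$\mathcal I(G)\le\inf_XEc_X(\theta)\le\mathcal I^+(G),$$
*where the infimum is over decoupled complete data sets. In particular, the least mean ratio of the relaxation time of decoupled EM to that of quadratic majorization is $(2/\pi^2+o(1))\ln p$ for logistic regression and $p^{2/3+o(1)}$ for Huber regression.*

## V. CONCLUSION

For dense designs, decoupling the M step has bounded information cost exactly when the observations can be generated from Gaussian complete data through a channel. For the standard models that fail this test, we have found the growth of the cost, with sharp constants in the logistic and log-linear cases for Hadamard designs.

The results concern expected information averaged over $\theta$, and the associated large-sample rates. They do not exclude fast convergence at a particular $\theta$. They do not cover methods that change the complete data between iterations, such as SAGE [9], or the sparse nonnegative matrices of tomography. We have also ignored the cost of the E step. This makes the lower bounds stronger, but the matching constructions need not be practical. In particular, the construction of Section IV.d is only local, since its EM iterates cannot leave their initial grid cell.

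## APPENDICES

### A. Fisher Information Lemma

The first assertion below is known [22].

**Lemma 3** *Let $V$ have a continuously differentiable density $f$ with $J=\int f'^2/f<\infty$.*

1. *$|Ee^{itV}|^2\le J/(J+t^2)$ for all real $t$.*
2. *For each $\eta\in(0,\pi)$ there is $\delta\in(0,1/2)$, depending only on $\eta$, such that the $\delta$ and $1-\delta$ quantiles of $V$ are at least $2(\pi-\eta)/\sqrt J$ apart.*

Proof: Translate $V$ so that $a=Ee^{itV}$ is real and nonnegative. Integration by parts gives $ta=-\int f'(v)\sin tv\,dv$. Hence $t^2a^2\le JE\sin^2tV\le J(1-a^2)$, which is the first assertion.

If the second fails, scaling and translation give densities $f_n$ with $J=1$ whose mass outside $[-\pi+\eta,\pi-\eta]$ tends to zero. A subsequence of $\sqrt{f_n}$ converges weakly in $H^1(\mathbb R)$ and locally uniformly. Its limit $u$ vanishes outside that interval and satisfies $\int u^2=1$ and $\int u'^2\le1/4$. Wirtinger's inequality gives $\int u'^2\ge\pi^2/(2\pi-2\eta)^2>1/4$, a contradiction. $\square$

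### B. Selection of Rows

We use two published results. The first extends Bourgain's $\Lambda(p)$ theorem [3] to systems that need not be orthogonal, with a small loss in the exponent.

* **Talagrand [19].** For $\gamma>2$ and $\epsilon'>0$ there is $K_0$ with the following property. Suppose $x_1,\dots,x_m$ lie in the unit ball of $L^\gamma$, and $\|\sum a_dx_d\|_{L^\gamma}^2\le T|a|^2$ for all $a$, where $T\ge1$. Then there is a set of at least $\lfloor m^{1-\epsilon'}/(K_0T)\rfloor$ indices such that $\|\sum a_dx_d\|_{L^\gamma}\le K_0|a|$ for all $a$ supported on that set.
* **Bourgain and Tzafriri [4].** For $\eta,T>0$ there is $c>0$ such that, for large $n$, every $n\times n$ matrix with zero diagonal and norm at most $T$ has a principal submatrix of order at least $cn$ and norm at most $\eta$.

**Lemma 4** *Given $\epsilon\in(0,1/2)$, $\mu$ and $M$, there are $\gamma>2$ and $K$ with the following property. For each $\eta\in(0,1/2)$ and all large $p$, every dense design has a set $S$ of $\lceil p^{1-\epsilon}\rceil$ rows with $\|G_SG_S^T-I\|\le\eta$ such that, for all $z\in\mathbb R^S$ and $d\in S$, the vector $\xi=G_S^Tz$ satisfies*
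$$\|\xi\|_\gamma\le Kp^{1/\gamma-1/2}|z|,\qquad|z|\le K\frac{\|\xi\|_1}{\sqrt p},\qquad|z_d|\le\sqrt\mu\,(1+\eta K)\frac{\|\xi\|_1}{\sqrt p}.$$

Proof: Put $2/\gamma=1-\epsilon/3$ and $\epsilon'=\epsilon/3$. Regard $x_d=\sqrt{p/\mu}\,g_d$ as a function on $\{1,\dots,p\}$ with the uniform probability measure. Talagrand's theorem applies with $T=M^2p^{1-2/\gamma}$. It gives at least a constant multiple of $p^{1-2\epsilon/3}$ rows on which the first inequality holds.

Apply the Bourgain–Tzafriri theorem to their Gram matrix minus $I$, and keep $\lceil p^{1-\epsilon}\rceil$ of the resulting rows. Now $|\xi|\ge|z|/\sqrt2$. Hölder's inequality gives $|\xi|\le\|\xi\|_1^\alpha\|\xi\|_\gamma^{1-\alpha}$, where $1/2=\alpha+(1-\alpha)/\gamma$. The second inequality follows after enlarging $K$ by a factor independent of $\eta$. The third follows from
$$|z_d|\le|g_d^T\xi|+\eta|z|\le\sqrt{\mu/p}\,\|\xi\|_1+\eta|z|.\qquad\square$$

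### C. Exact Gaussian Mixtures

**Lemma 5** *Let $h(u)=\operatorname{sech}(u/2)$ and $0<a<\pi$. For all large $\tau$ there are $k_j\ge0$ with $h=\sum_{j\ge0}\phi_{1/\lambda_j}*k_j$, where $\lambda_0=\tau/(2a)$ and, for $j\ge1$,*
$$\lambda_j=(\tau+j)^2,\qquad\phi_{1/\lambda_j}*k_j\le2e^{-a(\tau+j-1)}h .$$

Proof: Fix $a'\in(a,\pi)$. For an even entire function $\omega$ that is real on $\mathbb R$, define
$$N(\omega)=\sup_{|\operatorname{Im}t|\le1}|\omega(t)|e^{-a'|\operatorname{Re}t|},\qquad T\omega(u)=\int_{\mathbb R}\omega(t)\operatorname{sech}(\pi t)e^{itu}\,dt .$$
Then $T1=h$. If $N(\omega)<\infty$ and $u\ge0$, moving the contour to $\operatorname{Im}t=1$ gives $T\omega(u)=2\omega(i/2)e^{-u/2}+O(N(\omega)e^{-u})$. By evenness,
$$|T\omega|\le CN(\omega)\,h .\tag{11}$$

Put $\tau_j=\tau+j$, $\delta_j=e^{-a\tau_j}$ and $c_j(t)=\pi^{-1/2}\int_{-\tau_j}^{\tau_j}e^{-(t-v)^2}dv$. In the strip, with $x=|\operatorname{Re}t|$,
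$$|c_j|\le e^{1-(x-\tau_j)_+^2},\qquad|1-c_j|\le e^{1-(\tau_j-x)_+^2},\qquad|c_j-c_{j-1}|\le Ce^{-(x-\tau_j)^2/2}.$$
For $\tau\ge2a$ we have $ax^2/\tau_j-(x-\tau_j)_+^2\le ax+a^2/2$. So whenever $\tau_j/(2a)\le\lambda\le\infty$, the function $c_je^{t^2/(2\lambda)}$ is bounded by $Ce^{ax}$. It also tends to $1$ locally uniformly as $\tau\to\infty$. Since $a<a'$,
$$N\big(c_je^{t^2/(2\lambda)}-1\big)\to0,\tag{12}$$
uniformly in $j$ and in such $\lambda$. For $j\ge1$ and $\tau_j^2\le\lambda\le\infty$, the inequality $x^2/(2\lambda)\le1+(x-\tau_j)^2/\tau_j^2$ gives
$$N\big((c_j-c_{j-1})e^{t^2/(2\lambda)}\big)\le Ce^{-a'\tau_j}=o(\delta_{j-1}-\delta_j).\tag{13}$$

Define $\omega_0=(1-\delta_0)c_0$ and, for $j\ge1$,
$$\omega_j=(\delta_{j-1}-\delta_j)c_j+(1-\delta_{j-1})(c_j-c_{j-1}).$$
The partial sums are $(1-\delta_j)c_j$, so $\sum_jT\omega_j=h$. With $k_j=T(\omega_je^{t^2/(2\lambda_j)})$ we have $T\omega_j=\phi_{1/\lambda_j}*k_j$.

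By (11) and (12), $k_0=(1+o(1))h$. For $j\ge1$, apply (11)–(13) with $\lambda=\lambda_j$ and with $\lambda=\infty$. They show that both $k_j$ and $T\omega_j$ equal $(1+o(1))(\delta_{j-1}-\delta_j)h$, uniformly in $j$ and $u$. This proves nonnegativity and the stated bound. $\square$

**Lemma 6** *For some $j_0\ge1$, Huber's density can be written as $q=\sum_{j\ge j_0}\phi_{4^{-j}}*k_j$, with $k_j\ge0$ and $\int k_j\le C8^{-j}$.*

Proof: Away from $\pm\kappa$, the first four derivatives of $q$ are bounded in modulus by $Cq$. Also $q(w+u)\le e^{\kappa|u|}q(w)$, so $\phi_v*q$ is comparable to $q$ for $1\le v\le2$. Put
$$t_j=4^{-j},\qquad a_j=q-\tfrac12t_jq'',\qquad n_v(w)=\phi_v(w-\kappa)+\phi_v(w+\kappa).$$

Fix $j\ge1$, write $t=t_j$, and let $u\sim N(0,3t)$. The function $e_j=a_j-\phi_{3t}*a_{j-1}$ satisfies
$$e_j(w)=-E\Big[q(w+u)-\sum_{i=0}^3\frac{u^i}{i!}q^{(i)}(w)\Big]+2t\,E\big[q''(w+u)-q''(w)-uq'''(w)\big].$$
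Let $D$ be the distance from $w$ to $\{\pm\kappa\}$. By Taylor's theorem, the event $|u|<D$ contributes $O(t^2q(w))$. On its complement the integrand is $O((u^2+t)(1+|u|)e^{\kappa|u|})$. By Cauchy–Schwarz, that part contributes $O(te^{-D^2/(12t)})$. Hence
$$|e_j|\le C_1t^{3/2}(n_{7t}+\phi_{2-t}*q).\tag{14}$$

Define $q_j=\phi_{t_j}*a_j-C_1t_j^{3/2}(n_{2t_j}+\phi_2*q)$. Then $q_j\to q$ pointwise, and $q_j-q_{j-1}=\phi_t*k_j$ with
$$k_j=e_j+C_1t^{3/2}\big(8n_{7t}-n_t+7\phi_{2-t}*q\big).$$
Since $n_t\le\sqrt7\,n_{7t}$, (14) gives $k_j\ge0$. Since $\int e_j=0$, we have $\int k_j=O(8^{-j})$.

Finally, $q_j=\phi_t*[a_j-C_1t^{3/2}(n_t+\phi_{2-t}*q)]$, and the bracket is at least $(1-Ct)q$. Choose $j_0$ so that it is nonnegative, and use it as the first term $k_{j_0}$. $\square$

**Lemma 7** *There are functions $k_j\ge0$ and precisions $\lambda_j>0$ such that $1-e^x=\sum_j(\phi_{1/\lambda_j}*k_j)(x)$ for all $x\le-1$, and $\sum_j\lambda_j^n\sup k_j<\infty$ for every $n$.*

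Proof: Choose a Schwartz function $\psi(x)=\int\hat\psi(t)e^{itx}dt$ with $0\le\psi\le1/2$ and $\psi(x)=e^x$ for $x\le-1$. The numbers $\delta_j=2\int_{j-1<|t|\le j}|\hat\psi|$ decrease faster than any power of $j$. Choose $j_0$ with $\sum_{j>j_0}\delta_j\le1/8$.

For $j>j_0$, put $\lambda_j=j^2$ and
$$k_j(x)=\delta_j-\int_{j-1<|t|\le j}\hat\psi(t)e^{t^2/(2\lambda_j)+itx}\,dt .$$
Then $0\le k_j\le2\delta_j$, because $e^{1/2}<2$. Put
$$k_{j_0}(x)=1-\sum_{j>j_0}\delta_j-\int_{|t|\le j_0}\hat\psi(t)e^{t^2/(2\lambda_{j_0})+itx}\,dt .$$
As $\lambda_{j_0}\to\infty$, this converges uniformly to a function that exceeds $1/4$. It is therefore nonnegative for a suitable finite $\lambda_{j_0}$. The convolutions $\phi_{1/\lambda_j}*k_j$ sum to $1-\psi$. $\square$
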